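\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Epoch}{\mathsf{Epoch}}

\title{Fast rates for private interpolation:\\ a short proof by restarted SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asi, Chadha, Cheng, and Duchi showed that private stochastic convex optimization admits near-exponential rates on interpolation problems with quadratic growth, and that one algorithm can achieve these rates while keeping the usual rate on non-interpolating problems. We give a short, self-contained proof of this result for both pure and approximate differential privacy. One pass of stochastic gradient descent over a small batch, followed by one draw of noise, halves the distance to the set of minimizers. Repeating this step gives the fast rate, and a single noisy gradient tells us whether to trust the answer. The proof needs no Lipschitzian extension, no empirical risk minimization, and no generalization bound. It also improves the dependence on the condition number from quadratic to linear.
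\end{abstract}

\section{Introduction}

We consider differentially private stochastic convex optimization (DP-SCO). Given $n$ independent samples from a distribution $P$, the task is to privately solve
\begin{equation}\label{eq:problem}
\text{minimize } f(x)=\E_{S\sim P}[F(x;S)]\quad\text{subject to } x\in\X ,
\end{equation}
where $\X\subset\R^d$ has diameter at most $D$ and the losses $F(\cdot;s)$ are convex, $L$-Lipschitz, and $H$-smooth. The problem \emph{interpolates} if a single point minimizes almost every sample loss.

Suppose that $f$ has $\lambda$-quadratic growth, and put $\kappa=H/\lambda$. Let $k$ be of order $d/\eps$ for pure privacy and of order $\sqrt{d\log(1/\delta)}/\eps$ for approximate privacy. The main result of Asi, Chadha, Cheng, and Duchi \cite[Theorems 2 and 3]{ACCD22} is that, for every $\mu>0$, an algorithm that is private on all inputs has expected excess loss at most
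\begin{equation}\label{eq:target}
LD\left(n^{-\mu}+\exp\Big(-\widetilde\Theta\Big(\frac{n}{\kappa^2}\Big)\Big)+\exp\Big(-\widetilde\Theta\Big(\frac{n}{\kappa k}\Big)\Big)\right)
\end{equation}
on interpolation problems, and $\widetilde O(1/\sqrt n+k/n)^2$ on all others.

Their proof has several layers. An outer loop shrinks the domain and the Lipschitz constant. Each of its iterations replaces the losses by their Lipschitzian extensions and calls the epoch-based method of \cite{ALD21}. That method in turn calls a localization procedure, which solves a sequence of regularized empirical risk minimization problems. The analysis of this innermost procedure rests on the high-probability generalization bounds of \cite{FV19}. We show that only the outer loop is needed.

\subsection{Our contributions}

We prove the guarantees above, under the same assumptions, for simpler algorithms than those of \cite{ACCD22}.

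\begin{enumerate}
\item \textbf{Privacy by skipping samples} (Section~\ref{sec:epoch}): an epoch runs stochastic gradient descent (SGD) in a ball and ignores each sample whose gradient at the \emph{center} of the ball is large. Smoothness bounds the remaining gradients on the whole ball, so no extension of the losses is required.

\item \textbf{Fast rates from one inequality} (Section~\ref{sec:fast}): under interpolation, the regret of SGD is a sum of small nonnegative terms with a deterministic upper bound. A Chernoff argument then shows that an epoch halves the distance to the minimizers with high probability. This gives \eqref{eq:target} with $\kappa$ in place of $\kappa^2$.

\item \textbf{Adaptivity by testing} (Section~\ref{sec:adapt}): we accept the resulting point if its noisy gradient is small, and run noisy gradient descent otherwise. Quadratic growth makes acceptance safe whether or not the problem interpolates.
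\end{enumerate}

The only outside results we use are the privacy of Gaussian noise and the cocoercivity of the gradient of a smooth convex function. Our algorithms evaluate at most $2n$ gradients. The minimizer need not be unique, and it may lie on the boundary of $\X$.

\subsection{Related work}

The closest work is \cite{ACCD22}, which contains the only earlier proof of the result that we know. The idea of shrinking the radius and the gradient bound together is theirs. We do not revisit their lower bounds. For linear regression, Varshney, Thakurta, and Jain \cite{VTJ22} also lower the gradient bound as the error decreases.

The individual tools below are known; our contribution is to show that they suffice. Adding noise to the output of SGD, whose sensitivity is controlled by nonexpansiveness \cite{HRS16}, appears in \cite{WLK17}, and Feldman, Koren, and Talwar \cite{FKT20} do this in phases. Asi, Liu, and Tian \cite{ALT24} replace samples with large Lipschitz constants by dummy samples in heavy-tailed DP-SCO, and show that clipping can destroy nonexpansiveness. Our skipping rule is a local form of their replacement.

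On the non-private side, restarts under growth conditions appear in \cite{HK14,JN14}, fast rates for smooth interpolation problems in \cite{SST10}, and martingale conversions of small regret into small risk in \cite{CG08}. Our analysis of noisy gradient descent is the standard one \cite{Lan12}. The test resembles propose-test-release \cite{DL09}, although here it protects accuracy rather than privacy.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
All norms are Euclidean, and $\Pi_K$ is the projection onto a closed convex set $K$. The domain $\X$ is compact and convex. We may assume it has nonempty interior, by working in its affine hull. For every $s$, the loss $F(\cdot;s)$ is convex on $\R^d$ and differentiable at the points of $\X$, where its gradient is $H$-Lipschitz and has norm at most $L$. We write $f\opt$ for the optimal value of \eqref{eq:problem}, $\X\opt$ for the set of minimizers, and $r(x)=\operatorname{dist}(x,\X\opt)$. Then $f(x)-f\opt\le Lr(x)\le LD$ on $\X$.

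\begin{definition}
A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-DP} if $\P(\mathcal M(\mathcal S)\in A)\le e^\eps\,\P(\mathcal M(\mathcal S')\in A)+\delta$ for all events $A$ and all datasets $\mathcal S,\mathcal S'$ that differ in one entry.
\end{definition}

Our algorithms split the data into disjoint batches and access each batch through at most one $(\eps,\delta)$-DP release. Any such algorithm is $(\eps,\delta)$-DP: releases before the changed batch are unaffected, and later ones are post-processing.

To treat both kinds of privacy at once, fix $\eps>0$ and $\delta\in[0,1)$ and set
\[
k=\frac{2d}{\eps}\quad\text{if }\delta=0,\qquad
k=\frac{\sqrt{8d\,(\eps+\log(1/\delta))}}{\eps}\quad\text{if }\delta>0 .
\]
The second expression is $O(\sqrt{d\log(1/\delta)}/\eps)$ in the usual range $\eps=O(\log(1/\delta))$, which the Gaussian noise in \cite{ACCD22} also requires. Appendix~\ref{app:noise} verifies the following standard fact.

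\begin{lemma}\label{lem:noise}
There is a mean-zero random vector $Z\in\R^d$ such that $q(\mathcal S)+\Delta Z$ is $(\eps,\delta)$-DP whenever changing one entry of $\mathcal S$ moves $q(\mathcal S)$ by at most $\Delta$. It satisfies $\E\norm Z^2\le2k^2$ and $\P(\norm Z>kt)\le2e^{-t}$ for all $t\ge0$.
\end{lemma}

Each occurrence of $Z$ in an algorithm is a fresh draw.

\begin{definition}
The function $f$ has \emph{$\lambda$-quadratic growth} if $f(x)-f\opt\ge\frac\lambda2r(x)^2$ for all $x\in\X$.
\end{definition}

Convexity gives $f(x)-f\opt\le\norm{\nabla f(x)}\,r(x)$, so quadratic growth implies
\begin{equation}\label{eq:pl}
r(x)\le\frac2\lambda\norm{\nabla f(x)}
\qquad\text{and}\qquad
f(x)-f\opt\le\frac2\lambda\norm{\nabla f(x)}^2 .
\end{equation}
In particular, $r\le R_0:=\min\{D,2L/\lambda\}$ on $\X$. We take $\kappa=H/\lambda\ge1$, increasing $H$ if necessary. (This is automatic if $f$ is nonconstant on $\X$ and $\nabla f$ vanishes on $\X\opt$.)

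\begin{definition}
Problem \eqref{eq:problem} is an \emph{interpolation problem} if some $x\opt\in\X\opt$ has $\nabla F(x\opt;S)=0$ almost surely.
\end{definition}

In that case every $u\in\X\opt$ has the same property. Indeed, $F(u;S)\ge F(x\opt;S)$ and the two sides have equal means, so $u$ is almost surely a global minimizer of $F(\cdot;S)$.

Finally, a convex function $h$ with $H$-Lipschitz gradient on an open convex set satisfies there the cocoercivity inequality \cite[Theorem 3.1]{PV21}
\begin{equation}\label{eq:coco}
\norm{\nabla h(x)-\nabla h(y)}^2\le H\ip{\nabla h(x)-\nabla h(y)}{x-y}.
\end{equation}
By continuity, this holds on all of $\X$ for $h=F(\cdot;s)$. Expanding the square shows that $x\mapsto x-\eta\nabla h(x)$ is nonexpansive on $\X$ for $0\le\eta\le2/H$.

\section{Fast rates for interpolation with growth}\label{sec:main}

Fix $n\ge3$ and a failure probability $\beta\in(0,1)$. Throughout, we use the parameters
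\[
\ell=\log(n/\beta),\qquad p=(1+16k)\,\ell,\qquad \eta=\frac1{pH},\qquad m=\lceil128\,\kappa p\rceil .
\]
Note that $p\ge\ell\ge1$. The step size $\eta$ is small enough that the privacy noise is a small fraction of the current radius. The batch size $m$ is large enough that SGD still makes progress with this step size.

\subsection{A private epoch}\label{sec:epoch}

Algorithm~\ref{alg:epoch} takes a point $z$ and a guess $R$ for an upper bound on $r(z)$. It is private even if the guess is wrong.

\begin{algorithm}[ht]
\caption{$\Epoch(z,R)$}\label{alg:epoch}
\begin{algorithmic}[1]
\REQUIRE center $z\in\X$, radius $R>0$, batch $s_1,\dots,s_m$
\STATE Set $K=\{x\in\X:\norm{x-z}\le R\}$ and $w_1=z$
\FOR{$j=1$ to $m$}
\STATE Set $g_j=\nabla F(w_j;s_j)$ if $\norm{\nabla F(z;s_j)}\le HR$, and $g_j=0$ otherwise
\STATE Set $w_{j+1}=\Pi_K(w_j-\eta g_j)$
\ENDFOR
\RETURN $\Pi_\X\big(\bar w+\frac{4R}{p}Z\big)$, where $\bar w=\frac1m\sum_{j=1}^mw_j$
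\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:private}
For every $z\in\X$ and $R>0$, Algorithm~\ref{alg:epoch} is $(\eps,\delta)$-DP.
\end{proposition}

\begin{proof}
By smoothness, a sample that is not skipped has gradient norm at most $2HR$ on $K$. So every step has length at most $2\eta HR=2R/p$. Two runs whose batches differ only in $s_j$ therefore agree up to $w_j$ and are within $4R/p$ of each other at $w_{j+1}$. Whether a sample is skipped does not depend on the current iterate, so from then on both runs apply the same nonexpansive maps. Hence $\bar w$ moves by at most $4R/p$, and Lemma~\ref{lem:noise} applies.
\end{proof}

\subsection{Non-adaptive algorithm}\label{sec:fast}

Algorithm~\ref{alg:fast} repeats the epoch on fresh batches and halves the radius each time.

\begin{algorithm}[ht]
\caption{Restarted SGD}\label{alg:fast}
\begin{algorithmic}[1]
\REQUIRE $N\le n$ samples, initial point $z_0\in\X$
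\STATE Form $T=\lfloor N/m\rfloor$ disjoint batches of size $m$
\FOR{$i=0$ to $T-1$}
\STATE Set $z_{i+1}=\Epoch(z_i,2^{-i}R_0)$, using the next batch
\ENDFOR
\RETURN $z_T$
\end{algorithmic}
\end{algorithm}

The next theorem recovers \cite[Theorem 2]{ACCD22}. Its proof is in Appendix~\ref{app:fast}.

\begin{theorem}\label{thm:fast}
Algorithm~\ref{alg:fast} is $(\eps,\delta)$-DP. If \eqref{eq:problem} is an interpolation problem with $\lambda$-quadratic growth, then $r(z_T)\le2^{-T}R_0$ with probability at least $1-3Te^{-\ell}$. In particular, for $N=n$,
\[
\E[f(z_T)]-f\opt\le LD\big(\beta+2^{-\lfloor n/m\rfloor}\big).
\]
\end{theorem}

To compare with \eqref{eq:target}, take $\beta=n^{-\mu}$, so that $m=O((1+\mu)\kappa\max\{1,k\}\log n)$. Once there is enough data for one epoch, $\lfloor n/m\rfloor\ge n/(2m)$, and so
\begin{equation}\label{eq:convert}
2^{-\lfloor n/m\rfloor}\le\exp\Big(-\frac{cn}{(1+\mu)\kappa\log n}\Big)+\exp\Big(-\frac{cn}{(1+\mu)\kappa k\log n}\Big)
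\end{equation}
for an absolute constant $c>0$. This is \eqref{eq:target} with $\kappa$ in place of $\kappa^2$.

\subsection{Adaptive algorithm}\label{sec:adapt}

Without interpolation, Algorithm~\ref{alg:fast} may return a poor point. By \eqref{eq:pl}, a poor point has a large gradient, which we can detect. For a batch $B$ of size $b$, define the noisy gradient
\[
\hat g(x;B)=\frac1b\Big(\sum_{s\in B}\nabla F(x;s)+2LZ\Big).
\]
It is $(\eps,\delta)$-DP by Lemma~\ref{lem:noise}. On a fresh batch it is unbiased for $\nabla f(x)$, and
\begin{equation}\label{eq:var}
\E\norm{\hat g(x;B)-\nabla f(x)}^2\le V_b:=\frac{L^2}{b}+\frac{8L^2k^2}{b^2}.
\end{equation}
Algorithm~\ref{alg:adapt} uses this estimate both for the test and for the fallback.

\begin{algorithm}[ht]
\caption{Test, then fall back}\label{alg:adapt}
\begin{algorithmic}[1]
\REQUIRE $n$ samples
\STATE Form disjoint parts $\mathcal S_1,\mathcal S_2,\mathcal S_3$ of size $N=\lfloor n/3\rfloor$
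\STATE Let $y$ be the output of Algorithm~\ref{alg:fast} on $\mathcal S_1$
\STATE \textbf{Test:} if $\norm{\hat g(y;\mathcal S_2)}\le\tau:=(1+2k\ell)L/N$, return $y$
\STATE \textbf{Fallback:} set $J=\lceil3\kappa\log n\rceil$. If $N<2J$, return $y$. Otherwise form disjoint batches $B_0,\dots,B_{2J-1}$ of size $b=\lfloor N/(2J)\rfloor$ from $\mathcal S_3$, run
\[
x_0=y,\qquad x_{t+1}=\Pi_\X\Big(x_t-\frac1{2H}\,\hat g(x_t;B_t)\Big),
\]
and return $\frac1J\sum_{t=J+1}^{2J}x_t$
\end{algorithmic}
\end{algorithm}

The fallback is ordinary minibatch gradient descent, and Appendix~\ref{app:fallback} gives the usual analysis.

\begin{lemma}\label{lem:fallback}
If $f$ has $\lambda$-quadratic growth, then from any starting point in $\X$ the fallback has expected excess loss
$O\big(\frac{\kappa L^2}{\lambda}\big(\frac{\log n}{n}+\frac{k^2\log^2n}{n^2}\big)\big)$.
\end{lemma}

We can now recover \cite[Theorem 3]{ACCD22} and its version for $\delta>0$. Here and in Lemma~\ref{lem:fallback}, $O(\cdot)$ hides only absolute constants.

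\begin{theorem}\label{thm:adapt}
Let $\hat x$ be the output of Algorithm~\ref{alg:adapt}, and let $M=3m\lceil2\log_2n\rceil$.
\begin{enumerate}
\item Algorithm~\ref{alg:adapt} is $(\eps,\delta)$-DP.
\item If $f$ has $\lambda$-quadratic growth, then
\[
\E[f(\hat x)]-f\opt=O\left(\frac{HL^2}{\lambda^2}\Big(\frac{\log n}{n}+\frac{k^2\ell^2}{n^2}\Big)\right).
\]
\item If in addition \eqref{eq:problem} is an interpolation problem, then
\[
\E[f(\hat x)]-f\opt\le LD\big(\beta+2^{-\lfloor n/M\rfloor}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Each sample enters at most one epoch or one noisy gradient, which proves the first claim.

For the second, let $\xi=\hat g(y;\mathcal S_2)-\nabla f(y)$. If the test accepts, then $\norm{\nabla f(y)}\le\tau+\norm\xi$, so \eqref{eq:pl} gives $f(y)-f\opt\le\frac4\lambda(\tau^2+\norm\xi^2)$. By \eqref{eq:var}, acceptance contributes at most
\begin{equation}\label{eq:test}
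\frac4\lambda(\tau^2+V_N)=O\left(\frac{L^2}{\lambda}\Big(\frac1n+\frac{k^2\ell^2}{n^2}\Big)\right)
\end{equation}
to the expected excess loss. Lemma~\ref{lem:fallback}, applied conditionally on $y$ and the test, bounds the contribution of rejection.

The third claim is trivial if $n<M$, so let $n\ge M$. Then $T=\lfloor N/m\rfloor=\lfloor n/(3m)\rfloor$ is at least $2\log_2n$ and at least $\lfloor n/M\rfloor$. By Theorem~\ref{thm:fast} and Lemma~\ref{lem:noise}, except with probability $(3T+2)e^{-\ell}\le\beta$, we have $r(y)\le2^{-T}R_0$ and the noise in the test satisfies $\norm Z\le k\ell$. On this event, smoothness and interpolation give, almost surely for every $s\in\mathcal S_2$,
\[
\norm{\nabla F(y;s)}\le Hr(y)\le\frac{2\kappa L}{n^2}\le\frac LN,
\]
where we used $2\kappa\le m\le n$. The test therefore accepts, and $f(\hat x)-f\opt\le Lr(y)\le LD\,2^{-T}$. Off this event the excess loss is at most $LD$.
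\end{proof}

With $\beta=n^{-\mu}$, part 2 is the rate $\widetilde O(1/\sqrt n+k/n)^2$. Part 3 gives \eqref{eq:target} just as in \eqref{eq:convert}, with $\log^2n$ in place of $\log n$. The sample complexity follows.

\begin{corollary}
Fix $\rho>0$ and take $\beta=n^{-1/\rho}$. On interpolation problems with $\lambda$-quadratic growth, Algorithms~\ref{alg:fast} and~\ref{alg:adapt} have expected excess loss at most $\alpha\in(0,LD)$ using
\[
n=O\big((2LD/\alpha)^\rho\big)+\widetilde O\big((1+1/\rho)\,\kappa\,(1+k)\log(2LD/\alpha)\big)
\]
samples, where $\widetilde O$ hides the squared logarithm of its argument.
\end{corollary}

\begin{proof}
It suffices that $n\ge(2LD/\alpha)^\rho$ and $n\ge M\lceil\log_2(2LD/\alpha)\rceil$. Here $m\le M=O((1+1/\rho)\kappa(1+k)\log^2n)$.
\end{proof}

\begin{remark}
The non-interpolation bound in \cite{ACCD22} is displayed as $LD\cdot\widetilde O(1/\sqrt n+k/n)^2$, with the dependence on $H$ and $\lambda$ suppressed. The proof there bounds the loss by $H/2$ times the square of a diameter of order $(L/\lambda)\,\widetilde O(1/\sqrt n+k/n)$. It thus yields the prefactor $HL^2/\lambda^2$, as in part 2. Our test adds only the term \eqref{eq:test}, which has no factor $\kappa$, and any other private algorithm may serve as the fallback.
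\end{remark}

\appendix

\section{Standard noise distributions}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Both bounds on $\norm Z$ follow from $\E e^{\norm Z/k}\le2$, by Markov's inequality and $e^t\ge1+t^2/2$ for $t\ge0$.

For $\delta=0$, let $Z$ have density proportional to $e^{-\eps\norm z}$, as in \cite{CMS11}. A shift of norm at most $1$ changes this density by a factor of at most $e^\eps$, which gives privacy. The norm $\norm Z$ has the Gamma distribution with shape $d$ and rate $\eps$, so $\E e^{\norm Z/k}=(1-\frac1{2d})^{-d}\le2$.

For $\delta>0$, let $Z\sim\mathcal N(0,\sigma^2I)$ with $\sigma=k/(2\sqrt d)$. By \cite[Propositions 1.3 and 1.6]{BS16}, the mechanism is $(\eps',\delta)$-DP with $\eps'=1/(2\sigma^2)+\sqrt{2\log(1/\delta)}/\sigma$. Writing $\theta=\eps/(\eps+\log(1/\delta))$, we have $\eps'=\eps(\theta/4+\sqrt{1-\theta})\le\eps$. Finally, $t\le t^2+\frac14$ and the $\chi^2$ moment generating function give $\E e^{\norm Z/k}\le e^{1/4}(1-\frac1{2d})^{-d/2}\le2$.
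\end{proof}

\section{Proofs from Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

The theorem follows by iterating one lemma.

\begin{lemma}\label{lem:halve}
Let \eqref{eq:problem} be an interpolation problem with $\lambda$-quadratic growth. Fix $z\in\X$ and $R>0$ with $r(z)\le R$. On a batch drawn i.i.d.\ from $P$, the output $z^+$ of $\Epoch(z,R)$ satisfies $r(z^+)\le R/2$ with probability at least $1-3e^{-\ell}$.
\end{lemma}

\begin{proof}
Let $u$ be the minimizer nearest to $z$, so that $u\in K$. Almost surely $\nabla F(u;s_j)=0$ for all $j$. Then $\norm{\nabla F(z;s_j)}\le HR$, and no sample is skipped. Put
\[
a_j=\frac{\ip{g_j}{w_j-u}}{HR^2}.
\]
By \eqref{eq:coco}, $\norm{g_j}^2\le H\ip{g_j}{w_j-u}$, so $a_j\ge0$. Since $\eta H=1/p\le1$,
\[
\norm{w_{j+1}-u}^2\le\norm{w_j-u}^2-2\eta\ip{g_j}{w_j-u}+\eta^2\norm{g_j}^2\le\norm{w_j-u}^2-\frac{R^2}{p}\,a_j .
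\]
Summing over $j$ gives $\sum_ja_j\le p$ and $\norm{w_j-u}\le R$. The latter gives $\norm{g_j}\le HR$, and hence $a_j\le1$.

Let $\bar a_j=\E[a_j\mid s_1,\dots,s_{j-1}]$. Because $e^{-a}\le1-a/2$ on $[0,1]$,
\[
\E\big[e^{\bar a_j/2-a_j}\mid s_1,\dots,s_{j-1}\big]\le e^{\bar a_j/2}(1-\bar a_j/2)\le1 .
\]
Iterating this bound and using $\sum_ja_j\le p$, we get $\E\exp(\frac12\sum_j\bar a_j)\le e^p$. By Markov's inequality, $\sum_j\bar a_j\le4p$ except with probability $e^{-p}\le e^{-\ell}$.

Convexity gives $HR^2\bar a_j=\ip{\nabla f(w_j)}{w_j-u}\ge f(w_j)-f\opt$. So when $\sum_j\bar a_j\le4p$, growth and Jensen's inequality yield
\[
\frac\lambda2\,r(\bar w)^2\le f(\bar w)-f\opt\le\frac{4pHR^2}{m}\le\frac{\lambda R^2}{32},
\]
that is, $r(\bar w)\le R/4$. Except with probability $2e^{-\ell}$, the added noise has norm at most $4Rk\ell/p\le R/4$. Projecting onto $\X$ does not increase the distance to $\X\opt$, so $r(z^+)\le R/2$.
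\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Privacy follows from Proposition~\ref{prop:private}, since the batches are disjoint. We have $r(z_0)\le R_0$, and each batch is independent of the center of its epoch. Lemma~\ref{lem:halve} and a union bound therefore give $r(z_T)\le2^{-T}R_0$ except with probability $3Te^{-\ell}\le\beta$. The excess loss is at most $LD\,2^{-T}$ on this event and at most $LD$ otherwise.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fallback}}\label{app:fallback}

\begin{proof}
If $N<2J$, then $n=O(\kappa\log n)$, and the bound $f(y)-f\opt\le2L^2/\lambda$ from \eqref{eq:pl} suffices. So assume $N\ge2J$.

Let $g=\hat g(x_t;B_t)$ and $\xi=g-\nabla f(x_t)$, and let $u$ be the minimizer nearest to $x_t$. The point $x_{t+1}$ minimizes the $2H$-strongly convex function $x\mapsto\ip g{x-x_t}+H\norm{x-x_t}^2$ over $\X$. Using smoothness and Young's inequality, and then this optimality,
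\begin{align*}
f(x_{t+1})&\le f(x_t)+\ip g{x_{t+1}-x_t}+H\norm{x_{t+1}-x_t}^2+\frac{\norm\xi^2}{2H}\\
&\le f(x_t)+\ip g{u-x_t}+H\norm{u-x_t}^2-H\norm{u-x_{t+1}}^2+\frac{\norm\xi^2}{2H}.
\end{align*}
Given $x_t$, the mean of $f(x_t)+\ip g{u-x_t}$ is at most $f\opt$ by convexity. With $v_t=\E[r(x_t)^2]$, growth and \eqref{eq:var} thus give
\begin{equation}\label{eq:step}
\frac\lambda2v_{t+1}\le\E[f(x_{t+1})]-f\opt\le H(v_t-v_{t+1})+\frac{V_b}{2H}.
\end{equation}
Iterating the outer inequality, with $v_0\le4L^2/\lambda^2$ and $(1+\frac1{2\kappa})^{-J}\le e^{-J/(3\kappa)}\le1/n$, we obtain
\[
v_J\le\frac{4L^2}{\lambda^2n}+\frac{V_b}{\lambda H}.
\]
Now average the second inequality of \eqref{eq:step} over $t=J,\dots,2J-1$. By Jensen's inequality and $H/J\le\lambda$, the output has expected excess loss at most
\[
\frac{Hv_J}{J}+\frac{V_b}{2H}\le\frac{4L^2}{\lambda n}+\frac{3V_b}{2H}.
\]
Since $1/b\le4J/N=O(\kappa\log n/n)$, the right side is $O\big(\frac{L^2}{\lambda}\big(\frac{\log n}{n}+\frac{\kappa k^2\log^2n}{n^2}\big)\big)$, which implies the claim.
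\end{proof}

\end{document}
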